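# Certification of Skill under Matchmaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the win-loss record of a tournament can establish that skill is involved at all, if the pairings are chosen by a matchmaker. The $n$ players have skills drawn from an unknown bounded density, and games follow the Bradley-Terry-Luce model. On a schedule fixed in advance, two games per player distinguish this model from pure chance. Under an unknown matchmaker, we determine the required number of games per player up to constants. It is $\Theta(n)$ if the matchmaker learns only from past performances, and $\Theta(n^{5/3})$ if it knows the skills. In general, it is $\Theta(n+n^{1/3}\min\{K,n\}^{4/3})$ if the matchmaker can also sort players into $K$ skill tiers. Above this threshold, one polynomial-time test certifies skill without knowing $K$ or the density. Below it, every skill density can be made indistinguishable from a point mass, so neither the skill distribution nor its entropy can be learnt. For populations with two skill levels, no number of games suffices, even when the matchmaker follows a published deterministic rule that uses only past wins and losses.

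## 1 Introduction

Players of online games often complain that, however much they improve, they keep winning half of their games. The cause is matchmaking, which pairs players of similar strength. Meanwhile, regulators must decide whether a game is one of skill or of chance, and they look to win-loss data for an answer [2]. Can a matchmaker make a game of skill look like a sequence of coin tosses? If so, for how long?

Jadbabaie, Makur, and Shah [1] formalized the question of skill versus chance as that of learning a skill distribution. Players $i\in[n]$ have independent skills $\alpha_i$ with a probability density function (PDF) $P_\alpha$ on $[\delta,1]$, and games follow the *Bradley-Terry-Luce (BTL)* model [3, 4]:
$$\mathbb P(i\text{ beats }j\mid\alpha_1,\dots,\alpha_n)=\frac{\alpha_i}{\alpha_i+\alpha_j}.\tag{1}$$
A point mass represents pure chance. They show that $P_\alpha$ can be learnt when pairings are random and independent of the skills. We remove this assumption and consider the most basic inference about $P_\alpha$, namely, that it is not a point mass.

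On a fixed schedule, this inference is easy. Seat the players on a cycle, let neighbors play once, and add up, over all players, the product of the player's two results in $\{\pm1\}$. The sum has variance $O(n)$. Its mean is zero under pure chance and of order $n$ otherwise. Table 1 shows what changes under matchmaking.

**Table 1.** Games per player needed to certify skill. Here $d_*=n+n^{1/3}\min\{K,n\}^{4/3}$.

| Pairings may depend on | Skills | Sufficient | Insufficient |
|---|---|---|---|
| Nothing (a cycle) | not all equal | $2$ | – |
| Past performances | bounded PDF | $\omega(n)$ (Theorem 1) | $o(n)$ (Theorem 2) |
| Past performances and $K$ tiers | bounded PDF | $\omega(d_*)$ (Theorem 1) | $o(d_*)$ (Theorem 2) |
| Past performances and exact skills | bounded PDF | $\omega(n^{5/3})$ (Theorem 1) | $o(n^{5/3})$ (Theorem 2) |
| Past wins and losses | two levels | – | any number (Theorem 3) |

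**Contributions.** Our main result is that $d_*$ is the threshold, with no logarithmic gap. Even with no advance knowledge, a matchmaker can hide skill for any vanishing fraction of the length of a round-robin. Advance knowledge changes the order of the threshold only when it is finer than $n^{-1/2}$.

The upper bound comes from a two-step test. The first step detects games between players of very different skill. The second bets on the current leader of each head-to-head rivalry, on a timetable that limits what a matchmaker gains by ending rivalries at convenient moments. The lower bounds come from explicit matchmakers. The strongest one retires players at random, with probabilities chosen so that survival cancels what a player's results have revealed.

**Related work.** The closest work is [1]. Diel, Le Corff, and Lerasle [5] learn skill distributions from a few rounds of a fixed schedule. Lee and Kennedy [6] obtain minimax rates for the related binomial mixture problem. Empirical measures of skill and chance are developed in [2, 7, 8], and Makur and Singh [9] test the fit of the BTL model. None of these works gives guarantees against a schedule that reacts to skills and results.

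Rating-based matchmaking is standard in practice [10], and its interaction with ratings has been studied empirically [11]. Bramley [12] showed by simulation that adaptive pairing can make random judgments appear reliable. Schedules that depend only on observed results are ignorable in the sense of Rubin [13]. Theorem 3 shows that such a schedule can still make the likelihood ratio between skill and chance nearly constant. We know of no earlier minimax result for our problem.

We borrow several ideas. Our test uses the semidefinite relaxation of Alon and Naor [14] and the principle of testing by betting [15]. Our matchmakers find balanced pairs by comparing posterior means, in the spirit of Kahn and Saks [16]. Steering an observer's beliefs by state-dependent lotteries goes back to Aumann and Maschler [17]. We also use Shtarkov's integral [18] and, as in [1], the covering argument of Yang and Barron [19].

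**Notation.** We write $\mathrm{KL}$ for Kullback-Leibler divergence and set $\operatorname{sign}(0)=0$. Asymptotics refer to $n\to\infty$, with $d$ and $K$ allowed to depend on $n$. Unnumbered positive constants $c,C$ may change between occurrences. They depend only on the parameters $\delta$ and $B$ below, and in Appendix A.3 they are universal.

## 2 Certification algorithm

**Overview.** If opponents often differ much in skill, the results contain a global ordering that can be detected. A matchmaker who avoids this must reuse a limited supply of close pairs. Their repeated games then show a slight tendency for the leader to win again. Our two steps look for these two effects.

**Setup.** Fix $\delta\in(0,1)$ and $B\ge1/(1-\delta)$. Let $\mathcal P$ be the set of PDFs on $[\delta,1]$ bounded by $B$. No smoothness is assumed. Put $L=\log(1/\delta)$ and $\theta_i=\log\alpha_i\in[-L,0]$. The PDF $f$ of $\theta_i$ is also bounded by $B$. For a pair $e=(i,j)$ with $i<j$, define
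$$\Delta_e=\theta_i-\theta_j,\qquad D_e=\frac{\alpha_i-\alpha_j}{\alpha_i+\alpha_j}=\tanh\frac{\Delta_e}{2}.$$
Then, for every $b>0$,
$$\frac\delta2|\Delta_e|\le|D_e|\le\frac12|\Delta_e|,\qquad \mathbb P(|\Delta_e|\le b)\le2Bb.\tag{2}$$

We use the standard representation of (1) as a race. In each game, the two players have independent exponential finishing times with rates $\alpha_i$ and $\alpha_j$, and the faster one wins. These times represent performance data that a platform sees but does not report.

For $K\in\mathbb N$, divide $[-L,0]$ into $K$ equal intervals, called *tiers*. A *$K$-tier matchmaker* is told each player's tier. For $K=\infty$, it is told the skills. Before each game, it either ends the tournament or chooses a pair $e_t=(i_t,j_t)$. Its decision may use the tiers, all earlier finishing times, and a private random seed. It may be tailored to $P_\alpha$, and it stops after a bounded number of games.

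Let $y_t=1$ if $i_t$ wins, and $y_t=-1$ otherwise. Given the skills and the past, $y_t$ has mean $D_{e_t}$. The statistician sees only the *record* $(e_1,y_1,e_2,y_2,\dots)$.

A record is *$d$-active* if at least $n/2$ players have played at least $d$ games. A game is *early* if it is among the first $d$ games of at least one participant. There are at most $nd$ early games, and at least $nd/4$ in a $d$-active record. The early games of a pair form an initial segment of that pair's games.

**Testing error.** Let $\mathcal A_K$ be the set of laws of records produced by some $P_\alpha\in\mathcal P$ and some $K$-tier matchmaker. Let $\mathcal Q$ be the set of laws of records of bounded length under which each $y_t$ is a fair coin given $(e_1,y_1,\dots,e_t)$. These are exactly the laws that matchmakers can produce when all skills are equal. For tests $\psi$, where $\psi=1$ declares skill, define
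$$R(n,d,K)=\inf_\psi\Big\{\sup_{Q\in\mathcal Q}Q(\psi=1)+\sup_{P\in\mathcal A_K}P(\psi=0,\ \text{the record is $d$-active})\Big\}.$$

**Step 1: Look for mismatches.** Let $Y_{ij}$ be the number of early games that $i$ won against $j$, minus the number that $i$ lost against $j$. Compute
$$\Phi(Y)=\max\sum_{i,j}Y_{ij}\langle u_i,v_j\rangle,$$
where the maximum is over unit vectors $u_i,v_j\in\mathbb R^{2n}$.

**Step 2: Bet on head-to-head leaders.** Fix an error level $\varepsilon\in(0,1/2)$. For a sufficiently small universal constant $c_0>0$, define $m>0$ by
$$m^2=c_0\sqrt{nd/\log(1/\varepsilon)}.\tag{3}$$
For $N>0$, let
$$W(N)=2\Big\lceil\min\big\{(N/m)^{4/3},m^2\big\}\Big\rceil,\qquad s(N)=\min\{N/m,1\}^2.\tag{4}$$
Cut each pair's sequence of games into consecutive *sets*. A set that begins with the pair's $N$th game has length $W(N)$ and *stake* $s(N)$. Let $X_t$ be the stake of the set containing game $t$, multiplied by the sign of the sum of the earlier results in that set. Define
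$$G=\sum_{t\text{ early}}X_ty_t.$$

**Algorithm, in summary.**

> **Algorithm 1.** Certifying skill from a record.
>
> **Input:** The record, $n$, $d$, and $\varepsilon$.
>
> 1. Keep the early games.
> 2. *(Step 1)* If $\Phi(Y)\ge10n\sqrt d$, return $\psi=1$.
> 3. *(Step 2)* If $G\ge\sqrt{2nd\log(1/\varepsilon)}$, return $\psi=1$.
> 4. Otherwise, return $\psi=0$.

Step 1 is a semidefinite program, and Step 2 takes one pass through the record. Neither uses $K$, $\delta$, or $B$.

## 3 Main results

Throughout, let
$$d_*=d_*(n,K)=n+n^{1/3}\min\{K,n\}^{4/3}.$$
We first show that Algorithm 1 succeeds above $d_*$, and then that every method fails below it.

**Upper bound on the number of games.**

**Theorem 1 (Certification).** *Fix $\varepsilon\in(0,1/2)$. Algorithm 1 satisfies $Q(\psi=1)\le\varepsilon+e^{-n}$ for every $Q\in\mathcal Q$. If $d/d_*\to\infty$, then*
$$\sup_{P\in\mathcal A_K}P(\psi=0,\ \text{the record is $d$-active})\le2\varepsilon+o(1).$$
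*Consequently, $R(n,d,K)\to0$.*

Theorem 1 is proved in Appendix B from three propositions, which are established in Appendix A. The first two confine most games to an intermediate range of skill gaps.

**Proposition 1 (Nearly Equal Opponents).** *For every $P_\alpha\in\mathcal P$, every $K$-tier matchmaker, and every $b>0$, the expected number of early games with $|\Delta_{e_t}|\le b$ is at most*
$$2Bb\,nd\,\min\{n,K+L\sqrt d\}.$$

**Proposition 2 (Mismatches).** *Under every $Q\in\mathcal Q$, Step 1 declares skill with probability at most $e^{-n}$. For any skills in $[\delta,1]$ and any matchmaker, the following holds with probability at least $1-e^{-n}$. Either Step 1 declares skill, or for every $b>0$, at most $60n\sqrt d/(\delta b)$ early games have $|\Delta_{e_t}|\ge b$.*

The third proposition is the main technical step. Let $T_e$ be the number of early games of the pair $e$.

**Proposition 3 (Gain from Head-to-Head Bets).** *There are universal constants $c_1,C_1,C_2,m_0>0$ with the following property. Call $e$ productive if*
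$$|D_e|\ge m^{-3/2}\quad\text{and}\quad T_e\ge C_1\max\big\{|D_e|^{-1},\,m^{-2}|D_e|^{-3}\big\}.$$
*Let $T_+$ and $T_-$ count the early games of productive pairs and of all other pairs, respectively. If $m\ge m_0$, then for any skills and any matchmaker, with probability at least $1-2\varepsilon$,*
$$G\ge\frac{c_1T_+-C_2T_-}{m^2}-C_2m^2\log\frac1\varepsilon-\sqrt{2nd\log\frac1\varepsilon}.$$

**Matching lower bound.** Our converse holds for each skill density separately.

**Theorem 2 (Concealment).** *Fix any $P_\alpha\in\mathcal P$, and suppose that $d/d_*\to0$. There are $K$-tier matchmakers under which the fraction of players with at least $d$ games tends to one in probability, and the law $P$ of the record satisfies*
$$\inf_{Q\in\mathcal Q}\mathrm{KL}(P\|Q)\to0.$$
*Consequently, $R(n,d,K)\to1$. If $K^4/(n\log n)\to\infty$, these matchmakers can be chosen to use wins and losses in place of finishing times.*

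Theorem 2 is proved in Appendices C.1–C.4. We make two remarks. Firstly, by Pinsker's inequality, every statistic of the record has asymptotically the same law as in some tournament of pure chance. This includes every estimator of the skill distribution and of the entropy score proposed in [1]. Secondly, the matchmaker is unknown to the statistician, and it may differ between the two indistinguishable tournaments.

**Concealment by a published rule.** When many players share a skill level, the matchmaker needs neither private information nor a secret rule, and concealment never ends.

**Theorem 3 (Two Skill Levels).** *Suppose that the skills are i.i.d. from a fixed distribution on two points. For all sufficiently large $n$ and every $d$, there is a deterministic rule, using only the past record, with the following properties.*

1. *With probability $1-o(1)$, all but $n^{7/8}$ players play at least $d$ games.*
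2. *If $P$ is the law of the record, and $Q$ is its law under the same rule with equal skills, then $\mathrm{KL}(P\|Q)=O(n^{-1/8}\log n)$.*

*Both bounds are uniform in $d$.*

The proof is in Appendix C.5. For example, strong players may beat weak ones $99\%$ of the time, and the statistician may know both the candidate distribution and the rule. Hence, the bounded-density assumption in Theorem 1 cannot simply be dropped.

## 4 Conclusion

We determined how many games are needed to certify skill under an unknown matchmaker, and gave one test that attains the threshold at every level of the matchmaker's knowledge. Our results are asymptotic, and we have not optimized constants. One restricted case remains open. For continuous skills and $K^4=O(n\log n)$, our concealment rule uses finishing times. Theorem 1 also covers matchmakers limited to wins and losses, but we have not proved that it is tight for them in this range.

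## Broader Impact

A record that looks like coin tossing is weak evidence of chance unless the pairings are known to be independent of skill and past results. An operator could misuse concealment rules to influence how a game is classified. A regulator has a simple remedy, which is to require two games per player on a schedule fixed in advance.

## A Proofs of propositions

### A.1 Proof of Proposition 1

Fix a player $i$ and $k\le d$. It suffices to show that the probability that $i$ has a $k$th opponent $J$, and that $|\theta_i-\theta_J|\le b$, is at most $2Bb\min\{n,K+L\sqrt d\}$. The bound $2Bbn$ follows from (2) and a union bound.

For the other bound, let $K<\infty$. Generate each player's successive finishing times in advance. Condition on the seed and on the skills and finishing times of all other players. Then $\theta_i$ still has PDF $f$. Moreover, $\theta_J$ is a function of the tier $I$ of $i$ and the vector $x$ of the first $d$ finishing times of $i$.

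Let $p_\theta$ be the PDF of $x$ given $\theta_i=\theta$. For each $(I,x)$, the event in question confines $\theta_i$ to an interval of length $2b$. Its probability is therefore at most
$$2Bb\sum_I\int\sup_{\theta\in I}p_\theta(x)\,dx\le2Bb\sum_I\Big(1+\int_I\!\int|\partial_\theta p_\theta(x)|\,dx\,d\theta\Big).$$
The score $\sum_{l\le d}(1-e^\theta x_l)$ has mean zero and variance $d$. Hence, the inner integral is at most $\sqrt d$, and the sum is at most $K+L\sqrt d$. ∎

### A.2 Proof of Proposition 2

Write $\|Y\|=\max_{u,v\in[-1,1]^n}u^{\mathsf T}Yv$. The maximum is attained at sign vectors. Define $\bar Y$ like $Y$, with each $y_t$ replaced by its conditional mean $D_{e_t}$. Under $Q\in\mathcal Q$, take this mean to be zero. Then
$$u^{\mathsf T}(Y-\bar Y)v=\sum_{t\text{ early}}(y_t-D_{e_t})(u_{i_t}v_{j_t}-u_{j_t}v_{i_t}).$$
For fixed $u,v$, this is a sum of at most $nd$ martingale differences, each with conditional range at most $4$. Lemma 2 in Appendix D and a union bound give
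$$\mathbb P\big(\|Y-\bar Y\|\ge5n\sqrt d\big)\le4^ne^{-25n/8}\le e^{-n}.$$
By Lemma 3, $\|Y\|\le\Phi(Y)\le2\|Y\|$. This proves the first assertion. It also shows that, outside the exceptional event, $\|\bar Y\|\le15n\sqrt d$ whenever Step 1 does not declare skill.

Now take $u_i=\sin(\omega\theta_i)$ and $v_i=\cos(\omega\theta_i)$, so that $u_iv_j-u_jv_i=\sin(\omega(\theta_i-\theta_j))$. Averaging over $\omega>0$ with density $be^{-b\omega}$ yields
$$\|\bar Y\|\ge\sum_{t\text{ early}}D_{e_t}\frac{b\Delta_{e_t}}{b^2+\Delta_{e_t}^2}.$$
Every term is non-negative. By (2), each term with $|\Delta_{e_t}|\ge b$ is at least $\delta b/4$. The second assertion follows. ∎

### A.3 Proof of Proposition 3

Condition on the skills and the seed. Let $\bar G=\sum_{t\text{ early}}X_tD_{e_t}$. By Lemma 2, with probability at least $1-\varepsilon$,
$$G\ge\bar G-\sqrt{2nd\log(1/\varepsilon)}.\tag{5}$$
We bound $\bar G$ in three steps.

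*The value of a complete set.* Consider a set of length $W\ge2$ for a pair with $a=|D_e|$. Let $S_k$ be the sum of its first $k$ results, and define
$$V=D_e\sum_{k=0}^{W-1}\operatorname{sign}(S_k).$$
Differentiating the binomial tail in its success probability gives, for $k\in\{2l+1,2l+2\}$,
$$\mathbb E[D_e\operatorname{sign}(S_k)]=a(2l+1)\binom{2l}{l}4^{-l}\int_0^a(1-x^2)^l\,dx\ge ca\min\{1,a\sqrt k\}.$$
Summing over $k$, we obtain
$$\mathbb EV\ge caW\min\{1,a\sqrt W\}.\tag{6}$$
In particular, $\mathbb EV\ge ca^2W$. Since $|V|\le aW$ and $W\le4m^2$, we have $\mathbb EV^2\le Cm^2\,\mathbb EV$. Let $\lambda$ be a sufficiently small constant multiple of $m^{-2}$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives, for every stake $s\in[0,1]$,
$$\mathbb E\exp\big(-\lambda s(V-\tfrac12\mathbb EV)\big)\le1.\tag{7}$$

*Summing over sets.* Generate an independent sequence of races for each pair in advance. Order the sets by the time at which their first game is scheduled, and reveal all races of a set at that time. The identity of the next set is determined by races already revealed, and its own races are independent of them.

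Call a set *counted* if its first game is early. This is also determined before the set is revealed. By (7) and Markov's inequality for the resulting supermartingale, with probability at least $1-\varepsilon$,
$$\sum_{\text{counted}}sV\ge\frac12\sum_{\text{counted}}s\,\mathbb EV-Cm^2\log\frac1\varepsilon.\tag{8}$$

Fix a pair with $T_e\ge1$, and suppose that its last counted set begins with its $N$th game. Define
$$r(N)=s(N)\,a\min\{1,a\sqrt{W(N)}\},\qquad \ell(N)=s(N)\,aW(N).$$
Only the last counted set can contain games that are absent from $\bar G$. Their contribution to the left side of (8) is at most $\ell(N)$.

For $N,m\ge1$, the definitions (4) imply
$$W(N)\le2+\frac{2N}{\sqrt m},\qquad \sqrt{W(N)}\le2\max\{1,(N/m)^{2/3}\},\tag{9}$$
$$s(N)W(N)\le4\min\{(N/m)^2,(N/m)^{4/3}\}.\tag{10}$$
Thus, consecutive sets have starting indices within a factor of $5$, and $N\le T_e\le5N$. The counted sets that start at $N/10$ or later have total length at least $N/2$. Moreover, $r$ is non-decreasing and $r(N/10)\ge cr(N)$. Combining these facts with (6) and (8), there is a universal $c_2>0$ such that
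$$\bar G\ge\sum_{e:T_e\ge1}\big(2c_2Nr(N)-\ell(N)\big)-Cm^2\log\frac1\varepsilon,\tag{11}$$
where $a,N,r,\ell$ depend on $e$.

*The contribution of one pair.* Put $N_0=\max\{a^{-1},m^{-2}a^{-3}\}$, and take $C_1\ge5$.

Suppose first that $T_e<C_1N_0$. Then $aN\le C_1$ or $aN^{1/3}\le C_1^{1/3}m^{-2/3}$. In either case, (10) gives
$$\ell(N)\le4C_1N/m^2\le4C_1T_e/m^2.$$

Suppose next that $T_e\ge C_1N_0$, so that $N\ge C_1N_0/5$. If $C_1$ and $m_0$ are large enough, (9) gives $W(N)\le c_2N$ and $\sqrt{W(N)}\le c_2aN$. Hence, $\ell(N)\le c_2Nr(N)$, and the pair contributes at least $c_2Nr(N)\ge0$ to (11).

If this pair also has $a\ge m^{-3/2}$, then $r(N)\ge m^{-2}$:

- If $a\ge1/m$, then $s(N)\ge(am)^{-2}$, so $r(N)\ge s(N)a^2\ge m^{-2}$.
- If $m^{-3/2}\le a<1/m$, then $N/m\ge(am)^{-3}\ge1$. Hence, $s(N)=1$ and $\sqrt{W(N)}\ge(am)^{-2}$, so $r(N)\ge\min\{a,m^{-2}\}=m^{-2}$.

Each productive pair therefore contributes at least $c_2T_e/(5m^2)$, and every other pair contributes at least $-4C_1T_e/m^2$. Together with (5) and (11), this proves the proposition. ∎

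## B Upper bound for skill certification

### B.1 Intuition for the threshold

The following heuristic is not used in the proofs. Consider a pair with a small bias $a$ whose sign the statistician does not know. A set of $W$ games yields KL divergence of order $(Wa^2)^2$ from pure chance. A matchmaker who knows the sign can erase what the set revealed about it, by ending the rivalry with a probability of order $a\sqrt W$.

For the rivalry to survive $T$ games, the matchmaker needs $W\gtrsim(Ta)^2$. The total divergence is then of order $(Ta^2)^3$. With about $n$ pairs and $a\approx1/n$, this gives the threshold $T\approx n^{5/3}$. With $K$ tiers, about $n^2/K$ pairs of bias $1/K$ share $nd$ games, which gives $d\approx n^{1/3}K^{4/3}$.

### B.2 Proof of Theorem 1

Under $Q\in\mathcal Q$, the bound follows from Proposition 2 and from Lemma 2 applied to $G$.

Now consider an alternative. All estimates below are uniform over $\mathcal A_K$. Let $\Gamma=\min\{n,K+\sqrt d\}$. Since $d/d_*\to\infty$,
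$$\zeta:=\frac{\sqrt n\,\Gamma^2}{d^{3/2}}\le\frac{2\sqrt n\min\{K,n\}^2}{d^{3/2}}+2\sqrt{\frac nd}\to0.$$
Fix $\gamma\in(0,1)$. We split the games counted by $T_-$ into three groups.

Firstly, by Proposition 1, the expected number with $|\Delta_e|\le\gamma/\Gamma$ is at most $C\gamma nd$.

Secondly, outside an event of probability $e^{-n}$, either Step 1 declares skill, or the number with $|\Delta_e|\ge n^{-1/2}$ is at most $Cn^{3/2}\sqrt d=o(nd)$. This is Proposition 2.

Thirdly, consider pairs with $\gamma/\Gamma<|\Delta_e|<n^{-1/2}$. By (3) and $\Gamma\le n$, we have $\Gamma^4/m^6=O(\zeta)$. So, for large $n$, these pairs satisfy $|D_e|\ge m^{-3/2}$. If such a pair is not productive, then
$$T_e\le C\big(|\Delta_e|^{-1}+m^{-2}|\Delta_e|^{-3}\big).$$
The PDF of $|\Delta_e|$ is bounded by $2B$. Hence, the expected number of games in this group is at most
$$Cn^2\Big(\frac{\Gamma}{\gamma\sqrt n}+\frac{\Gamma^2}{\gamma^2m^2}\Big)=o(nd).$$
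Here we used $(\sqrt n\,\Gamma/d)^2=\zeta\sqrt{n/d}$ and $n\Gamma^2/(dm^2)=O(\zeta)$.

Choose a universal $\eta>0$ with $c_1(1/4-\eta)-C_2\eta\ge c_1/8$. Since $\gamma$ was arbitrary, Markov's inequality shows that, with probability $1-o(1)$, either Step 1 declares skill or $T_-\le\eta nd$.

In the latter case, suppose that the record is $d$-active, and put $z=\sqrt{nd\log(1/\varepsilon)}$. Then $T_+\ge(1/4-\eta)nd$. On the event of Proposition 3, (3) gives
$$G\ge\Big(\frac{c_1}{8c_0}-C_2c_0-\sqrt2\Big)z\ge\sqrt2\,z,$$
provided that $c_0$ is small enough. So, Step 2 declares skill. Finally, $R(n,d,K)\to0$ because $\varepsilon$ is arbitrary. ∎

## C Lower bounds via balanced pairings

### C.1 Reduction to conditional biases

For a law $P$ of records, let $P^\circ\in\mathcal Q$ be the following law. Each scheduling decision has the same conditional law given the past record as under $P$, but all results are fair coins.

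**Lemma 1 (Divergence from Pure Chance).** *Let $\mathcal H_t$ be any $\sigma$-field containing the record up to and including the $t$th scheduling decision. Put $A_t=\mathbb E[y_t\mid\mathcal H_t]$, with $A_t=0$ after the tournament ends. Then*
$$\mathrm{KL}(P\|P^\circ)\le\mathbb E\sum_tA_t^2.$$

*Proof.* Suppose first that $\mathcal H_t$ is the smallest such $\sigma$-field. In the chain rule for KL divergence, scheduling decisions contribute zero. Each result contributes at most its $\chi^2$-divergence from a fair coin, which is $A_t^2$. By Jensen's inequality, enlarging $\mathcal H_t$ can only increase $\mathbb EA_t^2$. ∎

To prove Theorem 2, we fix $\gamma\in(0,1)$ and construct matchmakers with two properties. Firstly, $\mathbb E\sum_tA_t^2\to0$. Secondly, the expected fraction of players with fewer than $d$ games is at most $C\gamma+o(1)$. Letting $\gamma\to0$ sufficiently slowly then gives the required matchmakers, and Pinsker's inequality gives $R\to1$.

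By passing to subsequences, we may treat $K<\sqrt n$ and $K\ge\sqrt n$ separately. In the first case, $d=o(n)$; see Appendices C.2 and C.4. The second case is treated in Appendix C.3.

### C.2 Concealment without advance knowledge

Let $d=o(n)$. The matchmaker ignores the tiers and is a deterministic function of past finishing times. Let these times generate $\mathcal H_t$. Given $\mathcal H_t$, the log-skills are independent. A player with $k$ games and total finishing time $Z$ has posterior PDF proportional to
$$f(\theta)\exp(k\theta-Ze^\theta).\tag{12}$$
Let $\mu_i$ be the posterior mean of $\theta_i$, $\kappa_i$ its third central moment, and $\rho_i^5$ its fifth absolute central moment.

*First phase.* For two players with equal $k$, the posteriors (12) have a monotone likelihood ratio. They are therefore stochastically ordered, and their quantile coupling has mean distance $|\mu_i-\mu_j|$. The bias of a game between identical independent posteriors is zero, and $\tanh(x/2)$ is $\frac12$-Lipschitz. Hence, a game between these players has $|A_t|\le|\mu_i-\mu_j|/2$.

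Let $k_0=\lceil n^{1/3}\rceil$, and consider $k=0,\dots,k_0-1$ in turn. While the number $q$ of players with exactly $k$ games exceeds $\sqrt n$, pair the two of them with the closest means. Then discard those left with $k$ games. The chosen means differ by at most $L/(q-1)$. So, this phase contributes at most
$$Ck_0\sum_{q>\sqrt n}(q-1)^{-2}=O(n^{-1/6})$$
to $\sum_tA_t^2$. It discards $O(n^{5/6})$ players.

*Second phase.* Give each player the score $\sigma_i=\mu_i/2-\kappa_i/24$. For any two players, put $u=\mu_i-\mu_j$ and $\rho=\rho_i+\rho_j$. Independence gives
$$\mathbb E[(\theta_i-\theta_j)^3\mid\mathcal H_t]=u^3+3u\operatorname{Var}(\theta_i-\theta_j\mid\mathcal H_t)+\kappa_i-\kappa_j.$$
Since $\tanh(x/2)=x/2-x^3/24+O(|x|^5)$, their game has
$$A_t=\sigma_i-\sigma_j+O\big(|u|^3+|u|\rho^2+\rho^5\big).$$
All these quantities are bounded, and $|u|\le2|\sigma_i-\sigma_j|+\rho^3/12$. Consequently,
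$$A_t^2\le C\big((\sigma_i-\sigma_j)^2+\rho_i^{10}+\rho_j^{10}\big).\tag{13}$$

While at least $\gamma n$ undiscarded players have fewer than $d$ games, pair the two of them with the closest scores. There are at most $nd$ such games, and in each the scores differ by at most $C/(\gamma n)$.

To bound the other terms of (13), generate each player's finishing times in advance. Let $\mu_{i,k}$ and $\rho_{i,k}$ be computed from the first $k$ of them. Let $\hat\theta$ be minus the logarithm of their average, after clipping that average to $[1,1/\delta]$. Jensen's inequality and the moment bound for a sample mean give
$$\mathbb E\rho_{i,k}^{10}\le\mathbb E|\theta_i-\mu_{i,k}|^{10}\le2^{10}\,\mathbb E|\theta_i-\hat\theta|^{10}\le Ck^{-5}.$$
Each $(i,k)$ occurs in at most one game, and $k\ge k_0$ in this phase. So, its expected contribution is at most
$$\frac{Cd}{\gamma^2n}+Cn\sum_{k\ge k_0}k^{-5}=o(1).$$
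At most $\gamma n+O(n^{5/6})$ players end with fewer than $d$ games. ∎

### C.3 Concealment by selective retirement

Let $\bar K=\min\{K,n\}\ge\sqrt n$ and $d=o(n^{1/3}\bar K^{4/3})$. In particular, $d=o(\bar K^2)$. This construction does not use finishing times.

*Bands.* Let $h$ be the smallest multiple of $2L/K$ that is at least $2L/(\gamma n)$. If $K=\infty$, take $h=2L/(\gamma n)$. Then $h\le4L/(\gamma\bar K)$, so $dh^2\to0$. Cut $[-L,0]$ into *bands* of length $h$, ignoring a final shorter interval. The matchmaker knows which half of which band contains each $\theta_i$.

Within a band, let $\mathbb E_0$ denote expectation under $f$ conditioned on that band. Define
$$x=\theta-\mathbb E_0\theta,\qquad z=\mathbb E_0[x\mid\text{the half containing }\theta].$$
Then $|x|,|z|\le h$, and the matchmaker knows each player's value $z_i$.

Call the band *regular* if $\mathbb E_0z^2\ge h^2/32$. For the uniform law, this moment equals $h^2/16$. So, a band is regular whenever its conditional law is within a small universal total variation distance of uniform. The bandwise averages of $f$ converge to $f$ in $L^1$. By Markov's inequality, the regular bands therefore have total probability $1-o(1)$. Only their players will play. In a regular band, put
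$$\lambda=\mathbb E_0x^2/\mathbb E_0z^2\le8,\qquad\text{so that}\qquad\lambda\,\mathbb E_0[xz]=\mathbb E_0x^2.\tag{14}$$

*Retirement rule.* All games take place within bands. Let $w_i$ be the number of wins minus losses of player $i$. Keep a checkpoint $\bar w_i$, initially zero, and put $M=\lceil dh/\gamma\rceil$. After each game of player $i$, proceed as follows.

1. If $|w_i|>\sqrt{d/\gamma}$, retire the player.
2. Otherwise, if $|w_i-\bar w_i|=M$, hold an independent lottery. The player survives with probability
$$\exp\Big(-\frac\lambda2\big((w_i-\bar w_i)z_i+Mh\big)\Big)\in[e^{-8Mh},1],\tag{15}$$
and is retired otherwise. Then reset $\bar w_i$ to $w_i$.

A player in a regular band is *available* if the player is not retired and has fewer than $d$ games. Let $\mathcal H_t$ be generated by the bands, the past record, and the past retirements. The pairings below are $\mathcal H_t$-measurable.

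**Claim 1 (Few Retirements).** *For large $n$, each player is retired with probability at most $20\gamma$.*

*Proof.* Condition on the skills. The process $w_i$ makes at most $d$ steps in $\{\pm1\}$, each with drift at most $h/2$ in absolute value. The total drift is $o(\sqrt d)$. By Doob's maximal inequality, the first rule applies with probability at most $4\gamma$.

Each game increases $(w_i-\bar w_i)^2$ by at most $1+Mh\le2$ in conditional expectation. Each lottery decreases it by $M^2$. So, the expected number of lotteries is at most $2d/M^2$. By (15), the probability of losing one is at most $16dh/M\le16\gamma$. ∎

**Claim 2 (Confinement of Posterior Means).** *For large $n$, every available player satisfies $|\mathbb E[x_i\mid\mathcal H_t]|\le Cdh^3/\gamma$.*

*Proof.* The likelihood of a result factors as
$$\frac{1+y\tanh(\Delta/2)}2=\frac12e^{y\Delta/2}\operatorname{sech}(\Delta/2).$$
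The exponential factors contribute $e^{w_ix_i/2}$, up to a factor free of $\theta_i$. Each of the at most $d$ hyperbolic factors involving $i$ lies in $[e^{-h^2/8},1]$. The survival probabilities (15) multiply to $e^{-\lambda\bar w_iz_i/2}$, again up to a factor free of $\theta_i$.

After the other skills are integrated out, the posterior of $\theta_i$ therefore has density proportional to $e^\varphi$ with respect to its prior on the band, where
$$\varphi=\tfrac12(w_ix-\lambda\bar w_iz)+g,\qquad\|g\|_\infty\le dh^2/8.$$
Since $|w_i|,|\bar w_i|\le\sqrt{d/\gamma}$, we have $\|\varphi\|_\infty\le Ch\sqrt{d/\gamma}\le1$. By (14) and $|w_i-\bar w_i|\le M-1\le dh/\gamma$,
$$|\mathbb E_0[x\varphi]|\le\tfrac12|w_i-\bar w_i|\,\mathbb E_0x^2+dh^3/8\le Cdh^3/\gamma.$$
Finally, $\mathbb E_0x=0$ and $|e^\varphi-1-\varphi|\le\varphi^2$. Hence,
$$\frac{|\mathbb E_0[xe^\varphi]|}{\mathbb E_0e^\varphi}\le e\big(|\mathbb E_0[x\varphi]|+h\|\varphi\|_\infty^2\big)\le Cdh^3/\gamma.\qquad∎$$

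*Pairing rule.* Continue while at least $\gamma n$ players are available. Some band then contains at least $\gamma nh/L\ge2$ of them. Pair the two available players in that band with the closest posterior means. By Claim 2, these means differ by at most $Cdh^2/(\gamma^2n)$. Since $|\tanh(\Delta/2)-\Delta/2|\le h^3/24$ within a band,
$$|A_t|\le\frac{Cdh^2}{\gamma^2n}+\frac{h^3}{24}.$$
There are at most $nd$ games. Thus, for fixed $\gamma$,
$$\sum_tA_t^2=O\Big(\frac{d^3}{n\bar K^4}+\frac{nd}{\bar K^6}\Big)=o(1).$$
By Claim 1, the expected fraction of players with fewer than $d$ games is at most $21\gamma+o(1)$. ∎

### C.4 Concealment from wins, losses, and coarse tiers

It remains to prove the last assertion of Theorem 2 when $K<\sqrt n$. So, let $d=o(n)$ and $K^4/(n\log n)\to\infty$. Let $\mathcal H_t$ be generated by the tiers and the past record.

While at least $\gamma n$ players have fewer than $d$ games, some tier contains at least $\gamma n/K\ge2$ of them. Pair two of these whose posterior means of $\theta$ differ by at most $2L/(\gamma n)$. Put $v_t=\operatorname{Var}(D_{e_t}\mid\mathcal H_t)$. Since $|\Delta_{e_t}|\le L/K$, the cubic bound for $\tanh$ and (2) give
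$$A_t^2\le\frac C{\gamma^2n^2}+C\,\mathbb E[\Delta_{e_t}^6\mid\mathcal H_t]\le\frac C{\gamma^2n^2}+\frac C{K^4}(A_t^2+v_t).\tag{16}$$

Define $\Lambda_\theta=\prod_t(1+D_{e_t}(\theta)y_t)$ and $\Lambda=\prod_t(1+A_ty_t)$. Applying Pinsker's inequality to each game gives
$$\mathbb E\sum_tv_t\le2\,\mathbb E\log(\Lambda_\theta/\Lambda).$$
Let $\bar\Lambda$ be the average of $\Lambda_{\theta'}$ over a grid of mesh at most $1/(nd)$ in $[-L,0]^n$, with at most $(Lnd+2)^n$ points. Each $\Lambda_{\theta'}/\Lambda$ is the final value of a martingale with mean one. Hence, $\mathbb E\log(\bar\Lambda/\Lambda)\le0$.

The log-likelihood of a game is $1$-Lipschitz in $\Delta$, and there are at most $nd$ games. Comparing $\theta$ with its nearest grid point gives $\Lambda_\theta/\bar\Lambda\le e(Lnd+2)^n$. Therefore, $\mathbb E\sum_tv_t\le Cn\log n$.

For large $n$, the term $CA_t^2/K^4$ in (16) can be absorbed into the left side. We obtain
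$$\mathbb E\sum_tA_t^2\le\frac{Cd}{\gamma^2n}+\frac{Cn\log n}{K^4}=o(1).$$
This completes the proof of Theorem 2. ∎

### C.5 Proof of Theorem 3

Let $x_i\in\{0,1\}$ indicate the higher skill level. Then $D_{(i,j)}=\tau(x_i-x_j)$ for a constant $\tau\in(0,1)$. Given the current record, let $p_i$ be the posterior probability that $x_i=1$, and $q_{ij}$ the posterior probability that $x_i\ne x_j$. A game between $i$ and $j$ has
$$A_t=\tau(p_i-p_j),\qquad|p_i-p_j|\le q_{ij}.$$

Our rule will only choose pairs with $|p_i-p_j|\le1/2$. Its choices are functions of the record, so they do not alter the posterior. By Pinsker's inequality, each game reduces the posterior entropy of $(x_1,\dots,x_n)$, in conditional expectation, by at least
$$\frac{\tau^2}2\big(q_{ij}-(p_i-p_j)^2\big)\ge\frac{\tau^2q_{ij}}4.$$
Thus, if a phase begins with posterior entropy at most $H$, its games satisfy
$$\tau^2\,\mathbb E\sum_tq_{i_tj_t}\le4H.\tag{17}$$

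*First phase.* As long as some pair has $|p_i-p_j|\le n^{-3/4}$ and $q_{ij}\ge n^{-1/4}$, play the lexicographically first such pair. End the entire tournament if this phase reaches $n^2$ games. By (17) with $H=n\log2$, the expected length of the phase is $O(n^{5/4})$. So, this truncation has probability $o(1)$. Each game has $A_t^2\le n^{-5/4}\tau^2q_{i_tj_t}$, so the phase contributes $O(n^{-1/4})$ to $\mathbb E\sum_tA_t^2$.

Suppose that no such pair remains. Divide $[0,1]$ into $\lceil n^{3/4}\rceil$ equal intervals, group the players by $p_i$, and choose a representative of each group. Every $x_i$ differs from that of its representative with posterior probability less than $n^{-1/4}$. Writing $h_2$ for the binary entropy function, the posterior entropy is now at most
$$\lceil n^{3/4}\rceil\log2+n\,h_2(n^{-1/4})=O(n^{3/4}\log n).$$

*Second phase.* While more than $n^{7/8}$ players have fewer than $d$ games, pair the two of them with the closest values of $p_i$, breaking ties lexicographically. These values differ by at most $2n^{-7/8}$. Hence,
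$$A_t^2\le2n^{-7/8}\tau^2q_{i_tj_t}.$$
By (17), this phase contributes $O(n^{-1/8}\log n)$, whatever the value of $d$.

Because the rule uses only the record, $P^\circ$ is exactly the law $Q$ that it produces with equal skills. Lemma 1 completes the proof. ∎

## D Standard inequalities

**Lemma 2 (Azuma-Hoeffding Inequality [20]).** *Let $(\xi_t)$ be a finite martingale difference sequence that vanishes except at no more than $N$ predictable times. Suppose that each $\xi_t$ conditionally lies in an interval of length $b$. Then, for $x>0$,*
$$\mathbb P\Big(\sum_t\xi_t\ge x\Big)\le\exp\Big(-\frac{2x^2}{Nb^2}\Big).$$

**Lemma 3 (Grothendieck's Inequality, see [14]).** *Every real $n\times n$ matrix $Y$ satisfies*
$$\max_{u,v\in\{\pm1\}^n}u^{\mathsf T}Yv\le\Phi(Y)\le1.79\max_{u,v\in\{\pm1\}^n}u^{\mathsf T}Yv.$$

Our proofs use only the constant $2$, so it suffices to solve the program in Step 1 approximately.

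## References

[1] A. Jadbabaie, A. Makur, and D. Shah, "Estimation of skill distributions," arXiv:2006.08189, 2020.

[2] D. Getty, H. Li, M. Yano, C. Gao, and A. E. Hosoi, "Luck and the law: Quantifying chance in fantasy sports and other contests," *SIAM Review*, vol. 60, 2018.

[3] R. A. Bradley and M. E. Terry, "Rank analysis of incomplete block designs: I. The method of paired comparisons," *Biometrika*, vol. 39, 1952.

[4] R. D. Luce, *Individual Choice Behavior: A Theoretical Analysis*. Wiley, 1959.

[5] R. Diel, S. Le Corff, and M. Lerasle, "Learning the distribution of latent variables in paired comparison models with round-robin scheduling," arXiv:1707.01365.

[6] J. Lee and E. H. Kennedy, "Minimax rates for learning smooth populations of parameters," arXiv:2610.04135, 2026.

[7] D. E. Gilbert and M. T. Wells, "Ludometrics: Luck, and how to measure it," arXiv:1811.00673, 2018.

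[8] P. Duersch, M. Lambrecht, and J. Oechssler, "Measuring skill and chance in games," *European Economic Review*, vol. 127, 2020.

[9] A. Makur and J. Singh, "Minimax hypothesis testing for the Bradley-Terry-Luce model," *IEEE Transactions on Information Theory*, vol. 71, no. 12, 2025.

[10] R. Herbrich, T. Minka, and T. Graepel, "TrueSkill: A Bayesian skill rating system," in *Advances in Neural Information Processing Systems*, 2006.

[11] M. Bober-Irizar, N. Dua, and M. McGuinness, "Skill issues: An analysis of CS:GO skill rating systems," arXiv:2410.02831, 2024.

[12] T. Bramley, "Investigating the reliability of adaptive comparative judgment," Cambridge Assessment Research Report, 2015.

[13] D. B. Rubin, "Inference and missing data," *Biometrika*, vol. 63, 1976.

[14] N. Alon and A. Naor, "Approximating the cut-norm via Grothendieck's inequality," *SIAM Journal on Computing*, vol. 35, 2006.

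[15] G. Shafer, "Testing by betting: A strategy for statistical and scientific communication," *Journal of the Royal Statistical Society, Series A*, vol. 184, 2021.

[16] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[17] J. Kahn and M. Saks, "Balancing poset extensions," *Order*, vol. 1, 1984.

[18] Y. M. Shtarkov, "Universal sequential coding of single messages," *Problems of Information Transmission*, vol. 23, 1987.

[19] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *The Annals of Statistics*, vol. 27, 1999.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, 1963.
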